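\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\g}{\mathbf g}
\newcommand{\p}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\EE}{\mathbb E}
\newcommand{\br}{\mathbb R}
\newcommand{\bc}{\mathbb C}
\newcommand{\YCal}{\mathcal Y}
\newcommand{\RCal}{\mathcal R}
\newcommand{\proj}{\mathcal P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Exact Stepsize Conditions for Last-Iterate Convergence of\\ Two-Timescale Gradient Descent Ascent}
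\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the last iterate of two-timescale gradient descent ascent (TTGDA) becomes stationary for $\min_\x\max_{\y\in\YCal}f(\x,\y)$, where $f$ is nonconvex in $\x$ and concave in $\y$. Lin, Jin and Jordan proved that \emph{some} iterate is nearly stationary for $\Phi=\max_{\y\in\YCal}f(\cdot,\y)$. We show that the classical two-timescale stepsize conditions do not upgrade this guarantee to convergence, and we find the conditions that do. Let $\alpha_t$ and $\beta_t$ be the descent and ascent stepsizes, decaying like powers of $t$ with logarithmic factors allowed. TTGDA converges on all smooth nonconvex-concave problems if and only if $\sum_t\alpha_t^2/\beta_t<\infty$. It converges on all nonsmooth nonconvex-strongly-concave problems if and only if $\sum_t\alpha_t\beta_t<\infty$. Nonsmooth nonconvex-concave problems require exactly both conditions. Whenever a condition fails, we construct a problem of fixed dimension on which TTGDA, with exact gradients, stays bounded and has a nonstationary limit point.
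\end{abstract}

\section{Introduction}
Minimax optimization goes back to von Neumann's theory of games~\citep{vN}, and it now underlies the training of generative adversarial networks~\citep{GAN} and of robust classifiers~\citep{Sinha}. The objectives in these applications are nonconvex. They are usually handled by simple gradient iterations, and the model that is kept is usually the final one.

We consider the problem
\begin{equation}
\min_{\x\in\br^m}\ \Phi(\x),\qquad \Phi(\x)=\max_{\y\in\YCal}f(\x,\y),
\end{equation}
where $\YCal\subseteq\br^n$ is convex and compact, $f(\x,\cdot)$ is concave, and $\Phi$ is bounded below. \emph{Two-timescale gradient descent ascent} (TTGDA) performs the updates
\begin{equation}\label{alg}
\x_{t+1}=\x_t-\alpha_t\g_\x^t,\qquad \y_{t+1}=\proj_\YCal(\y_t+\beta_t\g_\y^t),\qquad t\ge t_0,
\end{equation}
with $\alpha_t\ll\beta_t$, where $\g_\x^t$ and $\g_\y^t$ are partial (sub)gradients of $f$ at $(\x_t,\y_t)$. The stochastic version, TTSGDA, uses conditionally unbiased estimates of variance at most $\sigma^2$.

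Lin, Jin and Jordan~\citep{LJJ} bound the time that these methods take to visit an $\epsilon$-stationary point of $\Phi$. They treat four settings: smooth or nonsmooth, and strongly concave or concave. They emphasize that their guarantees do not concern the last iterate (see their Remarks~4.5 and~5.7 and Section~4.2). In minimization this limitation is easy to remove, since $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ force the gradient to vanish along the whole sequence~\citep{BT,LM}. The standard two-timescale counterpart, due to Borkar~\citep{Borkar} and used for adversarial networks by Heusel et al.~\citep{Heusel}, is
\begin{equation}\label{classical}
\textstyle\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad \sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad \alpha_t/\beta_t\to0 .
\end{equation}
One might expect Eq.~\eqref{classical} to turn the guarantees of~\citep{LJJ} into convergence. It does not. For example, $\alpha_t=t^{-3/4}$ and $\beta_t=t^{-2/3}$ fail on a smooth problem that is affine in $\y$, with no noise and with bounded iterates.

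Our results consist of four theorems, summarized in Table~\ref{tab}. Theorems~\ref{thm:smooth-neg} and~\ref{thm:nonsmooth-neg} are the main contribution. They give a counterexample for each regular schedule that violates a condition in the table. Theorems~\ref{thm:smooth-pos} and~\ref{thm:nonsmooth-pos} show that these counterexamples are sharp, because the same conditions imply convergence.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setting & Exact condition & $\alpha_t\propto t^{-a}$, $\beta_t\propto t^{-b}$\\
\midrule
Smooth, strongly concave & none & always\\
Smooth, concave & $\sum\alpha_t^2/\beta_t<\infty$ & $2a-b>1$\\
Nonsmooth, strongly concave & $\sum\alpha_t\beta_t<\infty$ & $a+b>1$\\
Nonsmooth, concave & both sums finite & $1-a<b<2a-1$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for last-iterate convergence of TTGDA with a regular schedule. In the last column $0\le b<a\le1$. The smooth rows assume $\beta_t\le1/\ell$ and the nonsmooth rows assume $b>0$. The first row is standard.}\label{tab}
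\end{table}

The counterexamples share one mechanism. When two coordinates of $\x$ rotate on a small circle, the error of the ascent step can push them forward along that circle. This force does positive work in every revolution, at a rate of order up to $\alpha_t^2/\beta_t$ or $\alpha_t\beta_t$ per step. We use the work to drive the iterate up a long and almost flat track. When the total work is infinite, the iterate can climb and fall infinitely often. The positive results rest on a potential function which shows that no faster climb is possible.

\paragraph{Notation.} We write $r_t=\alpha_t/\beta_t$ for the stepsize ratio, $D$ for the diameter of $\YCal$, $\proj_\YCal$ for the projection onto $\YCal$, and $u_+=\max\{u,0\}$. The stepsizes $\alpha_t,\beta_t$ are called $\eta_\x^t,\eta_\y^t$ in~\citep{LJJ}. Norms are Euclidean. We identify $\br^2$ with $\bc$, with inner product $\langle z,w\rangle=\re(z\bar w)$, and gradients on $\bc$ refer to this inner product.

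\section{Related Work}
Convergence proofs for stochastic approximation mostly take one of two routes. The first shows that the errors in a descent inequality are summable~\citep{BT,LM}. The second compares the iterates with a differential equation or inclusion, and needs a Sard-type hypothesis on the critical values~\citep{Benaim,DDKL}. The two-timescale theorems of~\citep{Borkar,Heusel} assume that the fast variable has a stable equilibrium that is Lipschitz in the slow variable, which concavity does not provide. The sum $\sum\alpha_t^2/\beta_t$ appears in a \emph{sufficient} condition of Wang, Fang and Liu~\citep{WFL} for compositional optimization, where the fast recursion is a contraction. We know of no earlier proof of its necessity, or of its sufficiency for nonconvex-concave TTGDA.

\paragraph{Nonconvex-concave setting.} Work on this class has concentrated on the cost of finding one good point. Bo\c{t} and B\"ohm~\citep{BB} analyze alternating updates, and Mahdavinia et al.~\citep{Mah} prove lower bounds for gradient descent ascent under prescribed stepsizes. Nested-loop methods handle nonsmooth objectives~\citep{Raf,Yan}. For smooth problems, the deterministic oracle complexity is now known to be $\Theta(\epsilon^{-3})$~\citep{PZL}, and stochastic zero-respecting methods need $\Omega(\epsilon^{-6})$ queries~\citep{WGY}. These results do not decide whether TTGDA eventually stays near stationarity.

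\paragraph{Other settings.} Last-iterate rates are available for perturbed methods on convex-concave problems~\citep{ZLS}. Under Polyak--\L{}ojasiewicz conditions, Mourrat~\citep{Mourrat} shows that the descent-ascent dynamics can fail to converge, and Ha~\citep{Ha} proves lower bounds for a fixed stepsize ratio.

The closest precedents for our construction come from minimization. Whitney~\citep{W35} found a function that is not constant on a connected set of critical points. Hurley~\citep{Hurley} related this phenomenon to recurrence in gradient flows, and R\'ios-Zertuche~\citep{RZ} constructed nonconvergent subgradient sequences for path-differentiable functions. The idea of climbing along a fractal critical set comes from these works. In our examples the error of the ascent step powers the climb, and it can do so even when both stepsizes are square summable.

\section{Preliminaries and Technical Background}
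A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. It is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. If every $f(\cdot,\y)$ is $\rho$-weakly convex, then so is $\Phi$, and its Moreau envelope is
\[
\Phi_{1/2\rho}(\x)=\min_\p\ \Phi(\p)+\rho\|\p-\x\|^2 .
\]
With $\hat\x$ the minimizer, $\nabla\Phi_{1/2\rho}(\x)=2\rho(\x-\hat\x)$. This gradient is Lipschitz, and it vanishes exactly at the stationary points of $\Phi$, where $0\in\partial\Phi(\x)$~\citep{DD}. In the smooth settings we take $\rho=\ell$.

\begin{definition}
A run of Eq.~\eqref{alg} \emph{converges} if $\nabla\Phi_{1/2\rho}(\x_t)\to0$. A schedule is \emph{convergent} for a class of problems if every run of TTGDA on every problem in the class converges, from every starting index and initial point.
\end{definition}
A run with a nonstationary limit point therefore does not converge. All schedules in this paper satisfy the following assumption.
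\begin{assumption}\label{as:steps}
The positive sequences $\alpha_t$ and $r_t$ are nonincreasing and tend to zero, $\sum_t\alpha_t=\infty$, and $\beta_t$ is bounded.
\end{assumption}
The counterexamples need some additional regularity.
\begin{definition}\label{def:regular}
Let $\RCal$ be the class of positive $C^2$ functions $u$ of a large real variable $t$ with $u'=O(u/t)$ and $u''=O(u/t^2)$. A schedule is \emph{regular} with exponents $(a,b)$ if $\alpha_t=\alpha(t)$ and $\beta_t=\beta(t)$, where $\alpha,\beta\in\RCal$, $t\alpha'/\alpha\to-a$, $t\beta'/\beta\to-b$ and $0<a<1$.
\end{definition}
This covers constant multiples of $t^{-a}\log^{a'}t$ and $t^{-b}\log^{b'}t$, including a constant ascent stepsize.

The next two lemmas are used for sufficiency. Let $\Delta_\Phi=\EE\,\Phi(\x_{t_0})-\inf\Phi$.
\begin{lemma}\label{lem:descent}
Let $f$ be $\rho$-weakly convex and $L$-Lipschitz in $\x$, and let $\rho\alpha_{t_0}\le\frac14$. Suppose that there are $\mu\ge0$, adapted continuous functions $B_t:\YCal\to[0,2D^2]$ and integrable random variables $d_t$ such that
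\begin{equation}\label{dual}
f(\x_t,\y)-f(\x_t,\y_t)\le\frac{B_t(\y)-B_{t+1}(\y)}{2\beta_t}-\frac\mu4B_t(\y)+d_t\qquad\text{for all }\y\in\YCal .
\end{equation}
Then, for every $T$,
\begin{align*}
\sum_{t=t_0}^T\alpha_t\,\EE\|\nabla\Phi_{1/2\rho}(\x_t)\|^2\le{}&16\Delta_\Phi+24\rho D^2r_{t_0}\\
&+\rho\sum_{t=t_0}^T\alpha_t\Big(24\,\EE d_t+48D^2\big(\rho r_t-\tfrac\mu4\big)_++20(L^2+\sigma^2)\alpha_t\Big).
\end{align*}
\end{lemma}
\begin{lemma}\label{lem:last}
Let $f$ be $\rho$-weakly convex and $L$-Lipschitz in $\x$. Suppose that $\sum_t\alpha_t\EE\|\nabla\Phi_{1/2\rho}(\x_t)\|^2<\infty$, and that either $\sigma=0$ or $\sum_t\alpha_t^2<\infty$. Then the run converges almost surely.
\end{lemma}

For necessity, we isolate the component that supplies the work. In all counterexamples, $\YCal$ is the closed unit disk in $\bc$.
\begin{definition}\label{def:rotor}
Fix a regular schedule and $\mu\ge0$. Let $h(z,y)$ be locally Lipschitz on $\bc\times\bc$ and concave in $y$, with $\nabla_zh(\cdot,y)$ Lipschitz uniformly for bounded $y$. A \emph{rotor} for $(h,\mu)$ consists of a curve $z(t)=\delta(t)e^{i\theta(t)}$ with angular speed $\nu=\theta'$, a complex $C^1$ function $F(t)$, and points $y_t\in\YCal$, such that:
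\begin{enumerate}
\item[(R1)] For some $C_0$ and all large integers $t$, $h$ is $C^1$ near $(z(t),y_t)$ and
\[
y_{t+1}=\proj_\YCal\big(y_t+\beta_t(\nabla_yh(z(t),y_t)-\mu y_t)\big),\qquad |\nabla_zh(z(t),y_t)+F(t)z(t)|\le C_0\,\delta\nu .
\]
\item[(R2)] $\delta,\nu\in\RCal$, $t\nu\to\infty$, $F'=O(1/t)$, and $F\to F_\infty$ with $\im F_\infty>0$.
\item[(R3)] $A(t)=\int^t\delta^2\nu$ tends to infinity, and $\delta+\alpha+\nu/\alpha=o(A^{-5})$.
\end{enumerate}
\end{definition}
By (R1), the points $y_t$ are the ascent iterates when $z$ follows the curve, and the resulting force on $z$ is about $Fz$. By (R2), this force has a forward component. By (R3), its total work is infinite.

\begin{lemma}\label{lem:track}
There is an absolute integer $m$ with the following property. Write $z$ for the first two coordinates of $\x\in\br^m$. Given a rotor, there are a smooth compactly supported $\chi:\br^m\to[0,1]$ and a coercive Lipschitz function $\phi$ with Lipschitz gradient such that TTGDA on
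\begin{equation}\label{instance}
f(\x,y)=\phi(\x)+\chi(\x)h(z,y)-\tfrac\mu2|y|^2
\end{equation}
has a bounded trajectory $(\x_t,y_t)_{t\ge t_0}$ with a limit point at which $\Phi$ is not stationary. The function $f$ is $C^1$ near every iterate. The function $\chi$ and the Lipschitz constants of $\phi$ and $\nabla\phi$ depend only on $F_\infty$ and $C_0$.
\end{lemma}

\section{Smooth Minimax Optimization}
We first study TTGDA with exact gradients on smooth problems.

\subsection{Main results}
The following is Assumption~4.2 of~\citep{LJJ}.
\begin{assumption}\label{as:smooth}
On $\br^m\times\YCal$, the function $f$ is $\ell$-smooth, $L$-Lipschitz in $\x$ and concave in $\y$.
\end{assumption}
\begin{theorem}\label{thm:smooth-pos}
Under Assumption~\ref{as:smooth} with $\beta_t\le1/\ell$, TTGDA converges in each of the following cases:
\begin{enumerate}
\item $f$ is $\mu$-strongly concave in $\y$ for some $\mu>0$;
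\item $\sum_t\alpha_t^2/\beta_t<\infty$.
\end{enumerate}
\end{theorem}
\begin{theorem}\label{thm:smooth-neg}
Let $\ell>0$, and consider a regular schedule with $\sum_t\alpha_t^2/\beta_t=\infty$. There is a problem satisfying Assumption~\ref{as:smooth}, with $n=2$ and $m$ an absolute constant, such that:
\begin{enumerate}
\item $f$ is Lipschitz and affine in $\y$, and $\Phi$ is coercive with Lipschitz gradient;
\item TTGDA has a bounded trajectory $(\x_t,\y_t)_{t\ge t_0}$ such that $(\x_t)$ has a limit point $\x_\infty$ with $\nabla\Phi(\x_\infty)\ne0$.
\end{enumerate}
\end{theorem}
\begin{remark}
With the ascent stepsize $\beta_t=1/\ell$ of~\citep{LJJ}, the exact condition is $\sum_t\alpha_t^2<\infty$. Thus deterministic TTGDA needs the square summability that one associates with gradient noise. Shrinking the ascent stepsize makes the condition more demanding.
\end{remark}

\subsection{Discussions}\label{sec:disc}
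The block argument of~\citep{LJJ} bounds the average of $\Phi(\x_t)-f(\x_t,\y_t)$ by a term of order $\sqrt{r_t}$. Summing errors of that size would require $\sum\alpha_t\sqrt{r_t}<\infty$. Our theorems show that the error which matters is of order $r_t$, and that this order cannot be improved.

Theorem~\ref{thm:smooth-neg} is consistent with the classical theory. The maximizer in our example is unique at every iterate, but it is discontinuous at the limit points, so~\citep{Borkar,Heusel} do not apply. Moreover, the critical values of $\Phi$ contain an interval, so the example violates the Sard-type hypothesis of~\citep{Benaim,DDKL}. It makes no claim about semialgebraic objectives.

The starting index $t_0$ in the counterexamples is large. If the constants of $f$ are not prescribed, one can start at any earlier index. Choose distinct earlier iterates $\x_t$ outside the support of $\chi$ and put $\y_t=\y_{t_0}$. Near each such $\x_t$, add to $f$ a smooth bump in $\x$ times an affine function of $(\x,\y)$. These finitely many terms preserve concavity and can give the gradients any required values.

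\subsection{Proof sketch}
\paragraph{Necessity.} The source of $\alpha^2/\beta$ is already visible with constant stepsizes $\alpha\le\beta\le1/\ell$. For $x\in\br$ and $|y|\le1$, consider the $\ell$-smooth function
\[
f(x,y)=cx+w\langle y,e^{ikx}\rangle,\qquad k=\sqrt{2\beta/\alpha},\quad w=\frac{\ell}{2k^2},\quad c=wk-\frac{\arctan(\beta w)}{k\alpha}\ge\frac{wk}2 .
\]
Here $\Phi(x)=cx+w$ is increasing. Substitution shows that
\[
x_t=t\arctan(\beta w)/k,\qquad y_t=-ie^{ikx_t}
\]
is a TTGDA trajectory. The dual iterate stays a quarter turn behind the maximizer, and the primal iterate moves \emph{uphill} forever. Each step increases $\Phi$ by at least $\ell^2\alpha^2/(64\beta)$.

The coupling $\langle y,z^2\rangle$ reproduces this effect on circles of shrinking radius. Lemma~\ref{lem:track} then winds the slope along a closed curve $\gamma$ for which $\|\gamma(s)-\gamma(\tilde s)\|^2$ is locally comparable to $|s-\tilde s|$. On such a curve, a function with Lipschitz gradient can increase by $s-\tilde s$ while its gradient is arbitrarily small. After each unit of climbing, two other coordinates take the iterate down a slope of constant steepness.

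\paragraph{Sufficiency.} Let $\pi_t$ be a distribution on past primal iterates that forgets at rate $\lambda_t=2\rho\alpha_t$. We use the potential
\[
\Phi_{1/2\rho}(\x_t)+2\rho(1+\lambda_t)\int\|\x_t-\p\|^2d\pi_t(\p)+3\max_{\y\in\YCal}\Big\{\int f(\p,\y)\,d\pi_t(\p)+\rho r_t\|\y-\y_t\|^2\Big\}.
\]
If $f(\x_t,\y_t)$ is low, the first two terms may increase, but the third then decreases enough to compensate. The main remaining error is $O(\alpha_tr_tD^2)$.

\section{Nonsmooth Minimax Optimization}
Without smoothness, the dual iterates can oscillate around the maximizer even under strong concavity. This oscillation is a second source of work.

\subsection{Main results}
We use Assumption~5.2 of~\citep{LJJ}.
\begin{assumption}\label{as:nonsmooth}
For $\y$ in a neighborhood of $\YCal$, the function $f$ is $L$-Lipschitz, $\rho$-weakly convex in $\x$ and concave in $\y$.
\end{assumption}
\begin{theorem}\label{thm:nonsmooth-pos}
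Under Assumption~\ref{as:nonsmooth}, TTGDA converges, and TTSGDA converges almost surely, in each of the following cases:
\begin{enumerate}
\item $f$ is $\mu$-strongly concave in $\y$ for some $\mu>0$, and $\sum_t\alpha_t\beta_t<\infty$;
\item $\sum_t(\alpha_t\beta_t+\alpha_t^2/\beta_t)<\infty$.
\end{enumerate}
\end{theorem}
\begin{theorem}\label{thm:nonsmooth-neg}
Consider a regular schedule with $b>0$ and $\sum_t\alpha_t\beta_t=\infty$. There is a problem satisfying Assumption~\ref{as:nonsmooth}, with $n=2$ and $m$ an absolute constant, such that:
\begin{enumerate}
\item $f$ is $1$-strongly concave in $\y$, and $\Phi$ is coercive;
\item TTGDA has a bounded trajectory with a limit point at which $\Phi$ is not stationary.
\end{enumerate}
The function $f$ is $C^1$ near every iterate, so no choice of subgradient is involved.
\end{theorem}
\begin{corollary}\label{cor}
In each of the four settings of Table~\ref{tab}, a regular schedule satisfying the restrictions in the caption is convergent if and only if it satisfies the stated condition.
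\end{corollary}
\begin{remark}
Convergence limits speed. In the second and third rows of Table~\ref{tab}, it forces $\sum\alpha_t^2<\infty$. In the fourth, it forces $\sum\alpha_t^{3/2}\le\frac12\sum\alpha_t(r_t+\beta_t)<\infty$. By H\"older's inequality, $\sum_{t\le T}\alpha_t$ is then $o(T^{1/2})$ or $o(T^{1/3})$. Crossing a ramp of unit height and slope $2\epsilon$ requires $\sum_{t\le T}\alpha_t=\Omega(\epsilon^{-2})$. Hence no convergent regular schedule has worst-case complexity $O(\epsilon^{-4})$ in the second and third rows, or $O(\epsilon^{-6})$ in the fourth. Every larger exponent is attained by a convergent power schedule, because our proofs give $\min_{t\le T}\EE\|\nabla\Phi_{1/2\rho}(\x_t)\|^2=O(T^{a-1})$.
\end{remark}

\section{Conclusion}
We identified the regular schedules for which the guarantees of~\citep{LJJ} extend to the last iterate. Lack of strong concavity requires $\sum\alpha_t^2/\beta_t<\infty$, and lack of smoothness requires $\sum\alpha_t\beta_t<\infty$. The classical conditions imply the second requirement but not the first. Our counterexamples concern a specified trajectory, and we have not optimized their dimension. It remains open whether the failure persists on an open set of initial points or under nondegenerate noise, and whether regularity can be dropped.

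\appendix
\section{Proofs for Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:descent}}
The Moreau envelope step below follows Davis and Drusvyatskiy~\citep{DD}. Exponentially weighted past iterates also serve as an analytical device in~\citep{ZC}.

Write $f_t=f(\x_t,\y_t)$, $G^2=L^2+\sigma^2$ and $\lambda_t=2\rho\alpha_t\le\frac12$. Let $\EE_t$ denote expectation given the history before step $t$. For every point $\p$ determined by that history, weak convexity gives
\begin{equation}\label{primal}
\EE_t\|\x_{t+1}-\p\|^2\le(1+\rho\alpha_t)\|\x_t-\p\|^2+2\alpha_t(f(\p,\y_t)-f_t)+\alpha_t^2G^2 .
\end{equation}
Let $\pi_{t_0}$ be the unit mass at $\x_{t_0}$, and let $\pi_{t+1}$ be $(1-\lambda_t)\pi_t$ plus mass $\lambda_t$ at $\x_t$. Define
\[
P_t=\Phi_{1/2\rho}(\x_t),\quad Q_t=\int\|\x_t-\p\|^2d\pi_t(\p),\quad M_t=\max_{\y\in\YCal}\Big\{\int f(\p,\y)\,d\pi_t(\p)+\rho r_tB_t(\y)\Big\}.
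\]
If $\bar\p$ is the mean of $\pi_t$, then the variance of $\pi_t$ is $Q_t-\|\x_t-\bar\p\|^2$. Jensen's inequality for weakly convex functions gives $\Phi(\bar\p)\le M_t+\frac\rho2(Q_t-\|\x_t-\bar\p\|^2)$. Therefore
\begin{equation}\label{jensen}
\inf\Phi\le M_t+\tfrac\rho2Q_t,\qquad P_t\le M_t+\rho Q_t .
\end{equation}

First, apply Eq.~\eqref{primal} at the proximal point $\hat\x_t$. We have $P_{t+1}\le\Phi(\hat\x_t)+\rho\|\x_{t+1}-\hat\x_t\|^2$ and $f(\hat\x_t,\y_t)\le\Phi(\hat\x_t)=P_t-\rho\|\x_t-\hat\x_t\|^2$. Together with Eq.~\eqref{jensen}, these yield
\begin{equation}\label{P}
\EE_tP_{t+1}\le P_t-\tfrac{\alpha_t}4\|\nabla\Phi_{1/2\rho}(\x_t)\|^2+\lambda_t(M_t-f_t)+\rho\lambda_tQ_t+\rho\alpha_t^2G^2 .
\end{equation}

Second, integrate Eq.~\eqref{primal} against $\pi_t$ and use $\EE_t\|\x_{t+1}-\x_t\|^2\le\alpha_t^2G^2$ to get
\[
\EE_tQ_{t+1}\le(1-\lambda_t)\big[(1+\tfrac{\lambda_t}2)Q_t+2\alpha_t(M_t-f_t)\big]+\alpha_t^2G^2 .
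\]
Multiply by $2\rho/(1-\lambda_t)$. Since $1+\lambda_{t+1}\le1/(1-\lambda_t)\le2$, we obtain
\begin{equation}\label{Q}
2\rho(1+\lambda_{t+1})\EE_tQ_{t+1}\le2\rho(1+\lambda_t)Q_t-\rho\lambda_tQ_t+2\lambda_t(M_t-f_t)+4\rho\alpha_t^2G^2 .
\end{equation}

Third, multiply Eq.~\eqref{dual} by $\lambda_t$, and note that $\lambda_t/(2\beta_t)=\rho r_t\ge\rho r_{t+1}$. For every $\y$,
\begin{align*}
\int f(\p,\y)\,d\pi_{t+1}+\rho r_{t+1}B_{t+1}(\y)\le{}&(1-\lambda_t)\Big[\int f(\p,\y)\,d\pi_t+\rho r_tB_t(\y)\Big]\\
&+\lambda_t\big[f_t+d_t+(\rho r_t-\tfrac\mu4)B_t(\y)\big].
\end{align*}
Maximizing over $\y$ gives
\begin{equation}\label{M}
M_{t+1}\le M_t-\lambda_t(M_t-f_t)+\lambda_t\big[d_t+2D^2(\rho r_t-\tfrac\mu4)_+\big].
\end{equation}

Let $V_t=P_t+2\rho(1+\lambda_t)Q_t+3M_t$. Adding Eq.~\eqref{P}, Eq.~\eqref{Q} and three times Eq.~\eqref{M} yields
\[
\EE_tV_{t+1}\le V_t-\tfrac{\alpha_t}4\|\nabla\Phi_{1/2\rho}(\x_t)\|^2+6\rho\alpha_t\big[\EE_td_t+2D^2(\rho r_t-\tfrac\mu4)_+\big]+5\rho\alpha_t^2G^2 .
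\]
By Eq.~\eqref{jensen}, $V_t\ge4\inf\Phi$. Also $V_{t_0}\le4\Phi(\x_{t_0})+6\rho r_{t_0}D^2$. Taking expectations and summing proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:last}}
We use the standard argument of~\citep{BT}. Almost surely, $\sum\alpha_t\|\nabla\Phi_{1/2\rho}(\x_t)\|^2$ is finite and the martingale $\sum\alpha_t(\g_\x^t-\EE_t\g_\x^t)$ converges. Let $K$ be a Lipschitz constant of $\nabla\Phi_{1/2\rho}$, and suppose that $\|\nabla\Phi_{1/2\rho}(\x_t)\|\ge2\epsilon>0$ for infinitely many $t$.

For such a $t$, consider the indices $k\ge t$ with $\sum_{t\le j<k}\alpha_j\le\epsilon/(2KL)$. If $t$ is large, they all satisfy $\|\x_k-\x_t\|\le\epsilon/K$, and hence $\|\nabla\Phi_{1/2\rho}(\x_k)\|\ge\epsilon$. Their stepsizes add up to at least $\epsilon/(2KL)$. Thus arbitrarily late tails of a convergent series are at least $\epsilon^3/(2KL)$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:track}}
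We use two classical results.

\emph{Assouad's embedding theorem}~\citep{Assouad}, applied to the circle $\br/10\mathbb Z$, gives an integer $m_0$, a constant $c_1>0$ and a $10$-periodic map $\gamma:\br\to\br^{m_0}$ with
\begin{equation}\label{snow}
c_1\operatorname{dist}(s-\tilde s,10\mathbb Z)^{1/2}\le\|\gamma(s)-\gamma(\tilde s)\|\le\operatorname{dist}(s-\tilde s,10\mathbb Z)^{1/2}.
\end{equation}

\emph{The Whitney--Glaeser extension theorem}~\citep{W34,Glaeser} concerns values $H_j$ and vectors $\g_j$ prescribed at points $\x_j\in\br^m$. Suppose that all pairs satisfy
\[
\|\g_j-\g_k\|\le K\|\x_j-\x_k\|,\qquad |H_k-H_j-\langle\g_j,\x_k-\x_j\rangle|\le K\|\x_j-\x_k\|^2 .
\]
Then some function on $\br^m$ with $C_mK$-Lipschitz gradient has these values and gradients, where $C_m$ depends only on $m$. The set of points need not be closed, since such data extend to its closure by continuity.

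We take $m=m_0+5$. Below, $t\ge t_0$ is real, $t_0$ is sufficiently large, and $c,C>0$ denote constants depending only on $F_\infty$ and $C_0$. The constants implicit in $\RCal$ and in $F'=O(1/t)$ always come with a factor $1/t=o(\nu)$, so they affect only $t_0$. We may assume $\nu\le\alpha\le1$ and $\delta\le1$.

\paragraph{Step 1: The climbing coordinates.} Let $s(t)$ be the work done on $z$, that is, a primitive of
\[
\langle Fz,z'\rangle=\delta^2\big(\nu\im F+(\delta'/\delta)\re F\big).
\]
By (R2) and (R3),
\begin{equation}\label{s}
c\delta^2\nu\le s'\le C\delta^2\nu,\qquad|s''|\le C\delta^2\nu^2,\qquad s\to\infty,\qquad\delta+\alpha+\nu/\alpha=o(s^{-5}).
\end{equation}
Fix a smooth probability density $J$ supported in $[-1,1]$, and let $\Gamma(s,w)=\int\gamma(s+w\xi)J(\xi)\,d\xi$ for $w>0$. Eq.~\eqref{snow} gives $\|\Gamma(s,w)-\gamma(s)\|\le\sqrt w$. Putting derivatives on the kernel and subtracting a constant from $\gamma$ shows that the partial derivatives of $\Gamma$ of order $j\in\{1,2\}$ have norm at most $Cw^{1/2-j}$.

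For a small constant $\varepsilon_0$ fixed in Step~3, define
\[
\bu(t)=\big(z,\ \Gamma(s,\varepsilon_0^2\delta^2),\ 1/s\big),\qquad\g_\bu(t)=(Fz,0,0)-\bu'/\alpha .
\]
Both arguments of $\Gamma$ have first derivative at most $C\delta^2\nu$ and second derivative at most $C\delta^2\nu^2$ in absolute value. The chain rule and $\nu\le\alpha$ give
\begin{equation}\label{u}
\delta\nu\le\|\bu'\|\le C\delta\nu,\qquad\|\bu''\|\le C\delta\nu^2,\qquad\|\g_\bu\|\le C\delta,\qquad\|\g_\bu'\|\le C\delta\nu .
\end{equation}

\paragraph{Step 2: The falling coordinates.} Let $\tau(t)$ be a primitive of $\alpha$, and let $T_k$ be the value of $\tau$ when $s=k$. Eq.~\eqref{s} gives $ds/d\tau=o(s^{-5})$. Hence there is $k_0\ge1$ with $T_{k+1}-T_k\ge k$ for all $k\ge k_0$. With $\Lambda(u)=1/(1+e^{-u})$, set
\[
q=k_0-1+\sum_{k\ge k_0}\Lambda(\tau-T_k).
\]
A dot denotes $d/d\tau$, so that $q'=\alpha\dot q$. Since $|\Lambda''|\le\Lambda'$, we have $|\ddot q|\le\dot q\le C$.

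Let $p$ be the $1$-periodic function equal to $u(1-u)$ on $[0,1]$. If $T_k$ is the threshold nearest to $\tau$, then summing the exponential tails of the other terms gives
\[
q=k-1+\Lambda(\tau-T_k)+O(e^{-k/2}),\qquad\dot q=\Lambda'(\tau-T_k)+O(e^{-k/2}).
\]
Here $s\in[k-1,k]$ if $\tau\le T_k$, and $s\in[k,k+1]$ otherwise. Since $\Lambda'=\Lambda(1-\Lambda)$ and $p$ is Lipschitz, it follows that
\begin{equation}\label{q}
|q-s|\le2,\qquad|\dot q-p(q)|\le Ce^{-q/2}.
\end{equation}
Let $\be:\br\to\br^2$ parametrize a circle with period $10$ and constant speed $\sqrt6$. Define
\[
\bv(t)=\be(q),\qquad\g_\bv(t)=-\bv'/\alpha=-\dot q\,\be'(q).
\]
Using $|\alpha'|\le\alpha^2$, we obtain
\begin{equation}\label{v}
\|\bv'\|=\sqrt6\,q',\qquad\|\g_\bv'\|\le Cq',\qquad|q''|+\|\bv''\|\le C\alpha q' .
\end{equation}

Now put $\x(t)=(\bu,\bv)$ and $\g(t)=(\g_\bu,\g_\bv)$. Both have norm at most $C$. Let $H(t)$ be a primitive of $\langle\g,\x'\rangle$, and let $W(q)=6\int_0^qp$, so that $W(q+1)=W(q)+1$. Then
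\[
\big(H-s+W(q)\big)'=-\|\bu'\|^2/\alpha-6q'(\dot q-p(q)).
\]
By Eqs.~\eqref{s}--\eqref{q}, the right side is at most $s^{-5}s'+Ce^{-q/2}q'$ in absolute value. We can therefore choose the constant in $H$ so that
\begin{equation}\label{H}
|H-(s-W(q))|\le Cs^{-4}.
\end{equation}
In particular, $|H|\le C$.

\paragraph{Step 3: Compatibility.} Fix $t_1<t_2$. Write $\Delta$ for the increment from $t_1$ to $t_2$, and let $d=\|\Delta\x\|$. We claim that
\begin{gather}
\|\Delta\g\|\le Cd,\qquad|\Delta H-\langle\g(t_1),\Delta\x\rangle|\le Cd^2,\label{whitney}\\
\|\x'(t_1)\|+\|\x'(t_2)\|\le Cd\quad\text{if }t_2-t_1\ge1.\label{sep}
\end{gather}

\emph{Case 1: $\Delta s\le1$.} The second quantity in Eq.~\eqref{whitney} equals $|\int_{t_1}^{t_2}\langle\g(t)-\g(t_1),\x'(t)\rangle\,dt|$. We may thus bound the contributions of $\bu$ and $\bv$ separately.

For $\bv$, Eq.~\eqref{q} gives $0\le\Delta q\le5$, so $d\ge\|\Delta\bv\|\ge c\Delta q$. By Eq.~\eqref{v}, the length of the path of $\bv$ and the variation of $\g_\bv$ are at most $C\Delta q$. This gives Eq.~\eqref{whitney} for $\bv$. The speed $q'$ changes by a bounded factor on unit time intervals, which gives Eq.~\eqref{sep} for $\bv$.

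For $\bu$, note that $\delta'/\delta$ and $\nu'/\nu$ are $o(\theta')$. Hence $\delta$ and $\nu$ change by at most a factor $2$ while $\theta$ increases by $1$.

Suppose first that $\Delta\theta\le1$. Then $d\ge|\Delta z|\ge c\,\delta(t_1)\Delta\theta$. By Eq.~\eqref{u}, the length of the path of $\bu$ and the variation of $\g_\bu$ are at most $C\delta(t_1)\Delta\theta$, which gives Eq.~\eqref{whitney}. If $t_2-t_1\ge1$, then $\nu\le2\Delta\theta$ at both endpoints, which gives Eq.~\eqref{sep}.

Suppose next that $\Delta\theta>1$, and let $\bar\delta=\max\{\delta(t_1),\delta(t_2)\}$. Integrating Eq.~\eqref{s} over the first or the last unit of $\theta$ gives $\Delta s\ge c\bar\delta^2$, with $c$ independent of $\varepsilon_0$. We fix $\varepsilon_0$ so small that Eq.~\eqref{snow} yields
\[
d\ge c_1\sqrt{\Delta s}-2\varepsilon_0\bar\delta\ge\tfrac{c_1}2\sqrt{\Delta s}.
\]
At both endpoints, $\|\g_\bu\|+\|\bu'\|\le C\bar\delta\le Cd$. Moreover, $\int_{t_1}^{t_2}|\langle\g_\bu,\bu'\rangle|\le C\Delta s\le Cd^2$. These bounds give both claims.

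\emph{Case 2: $\Delta s>1$.} Let $s_1=s(t_1)$. The coordinate $1/s$ gives $d\ge1/(2s_1^2)$. Eq.~\eqref{sep} follows, since $\|\x'\|\le C\alpha=o(s^{-5})$. To prove Eq.~\eqref{whitney}, we compare $(\x,\g,H)$ with
\[
\x^\circ=(0,\gamma(s),1/s,\be(q)),\qquad\g^\circ=(0,0,0,-p(q)\be'(q)),\qquad H^\circ=s-W(q).
\]
By Eqs.~\eqref{s}--\eqref{q} and~\eqref{H}, the differences at both times are at most $Cs_1^{-4}\le Cd^2$. All these quantities, including $d$, are bounded. So $\|\Delta\x^\circ\|\le Cd$, and it suffices to prove Eq.~\eqref{whitney} for $(\x^\circ,\g^\circ,H^\circ)$ when $d$ is smaller than a constant.

By Eq.~\eqref{snow} and the definition of $\be$, there are integers $j,k$ with
\[
|\Delta s-10j|\le Cd^2\le1,\qquad|\Delta q-10k|\le Cd\le1 .
\]
Since $|\Delta s-\Delta q|\le4$, we have $j=k$. Let $\xi=\Delta q-10j$ and $q_1=q(t_1)$. By periodicity, and because $p$ is Lipschitz,
\[
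\|\Delta\g^\circ\|\le C|\xi|,\qquad\Delta H^\circ=-6p(q_1)\xi+O(d^2),\qquad\langle\g^\circ(t_1),\Delta\x^\circ\rangle=-6p(q_1)\xi+O(d^2).
\]
This proves the claim.

\paragraph{Step 4: The objective function.} For integers $t\ge t_0$, put $\x_t=\x(t)$ and
\[
\hat\g_t=\frac{\x_t-\x_{t+1}}{\alpha_t}-\big(\nabla_zh(z(t),y_t),0,0,0\big).
\]
Eqs.~\eqref{u} and~\eqref{v} give $\|\x''\|\le C\alpha\|\x'\|$. In particular, $\|\x'\|$ changes by a bounded factor on $[t,t+1]$. Taylor's theorem and (R1) then give
\[
\|\hat\g_t-\g(t)\|\le C\|\x'(t)\|+C_0\delta\nu\le C\|\x'(t)\| .
\]
By Eq.~\eqref{sep}, the points $\x_t$ are distinct, and Eq.~\eqref{whitney} remains true at integer times with $\hat\g$ in place of $\g$. Its two inequalities also imply the second one with $t_1$ and $t_2$ exchanged. The extension theorem provides $\phi_0$ with $C$-Lipschitz gradient such that $\phi_0(\x_t)=H(t)$ and $\nabla\phi_0(\x_t)=\hat\g_t$.

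Take an open ball of radius $C$ containing the closure of the curve. Let $\chi$ be a smooth cutoff equal to $1$ on this ball. Let $\psi$ be a smooth coercive function that vanishes on the ball and has bounded first and second derivatives. Set $\phi=\chi\phi_0+\psi$. Since $H$ and $\hat\g$ are bounded, $\phi$ and $\nabla\phi$ are $C$-Lipschitz. By the definition of $\hat\g_t$ and by (R1), $(\x_t,y_t)$ is exactly a TTGDA trajectory for Eq.~\eqref{instance}.

Whenever $\tau=T_k$, we have $\|\g_\bv\|=\sqrt6\,\dot q\ge\sqrt6/4$. Both $\g_\bv'$ and $\hat\g_t-\g(t)$ tend to zero, so $\|\nabla_\bv\phi(\x_t)\|\ge\frac12$ for infinitely many integers $t$. Let $\x_\infty$ be a limit point of these iterates. Near $\x_\infty$, the difference $\Phi-\phi$ depends only on $z$. Hence every subgradient of $\Phi$ at $\x_\infty$ has $\bv$-component $\nabla_\bv\phi(\x_\infty)\ne0$.\qed

\section{Smooth and Nonconvex-Strongly-Concave Setting}
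\paragraph{Proof of Theorem~\ref{thm:smooth-pos}, part 1.} This is the argument of~\citep{LJJ} with varying stepsizes. Let $\kappa=\ell/\mu$. By their Lemma~4.3, the maximizer $\y^\star(\cdot)$ is $\kappa$-Lipschitz, $\Phi$ is $2\kappa\ell$-smooth, and $\nabla\Phi=\nabla_\x f(\cdot,\y^\star(\cdot))$.

Let $e_t=\|\y_t-\y^\star(\x_t)\|^2$. The ascent step gives $\|\y_{t+1}-\y^\star(\x_t)\|^2\le(1-\mu\beta_t)e_t$. Young's inequality and smoothness yield
\begin{align*}
e_{t+1}&\le(1-\tfrac{\mu\beta_t}2)e_t+\tfrac{3\kappa^2}\mu\alpha_tr_t\|\g_\x^t\|^2,\\
\Phi(\x_{t+1})&\le\Phi(\x_t)-\tfrac{\alpha_t}2\|\nabla\Phi(\x_t)\|^2-(\tfrac{\alpha_t}2-\kappa\ell\alpha_t^2)\|\g_\x^t\|^2+\tfrac{\alpha_t\ell^2}2e_t .
\end{align*}
Since $\alpha_t,r_t\to0$, the sum $\Phi(\x_t)+e_t$ eventually decreases by at least $\frac{\alpha_t}2\|\nabla\Phi(\x_t)\|^2$ per step. Weak convexity gives $\|\nabla\Phi_{1/2\ell}\|\le2\|\nabla\Phi\|$, so Lemma~\ref{lem:last} applies.\qed

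\section{Smooth and Nonconvex-Concave Setting}
\paragraph{Proof of Theorem~\ref{thm:smooth-pos}, part 2.} After discarding finitely many steps, we have $\ell\alpha_{t_0}\le\frac14$. Since $\beta_t\le1/\ell$, the projection inequality, smoothness and concavity give
\[
f(\x_t,\y)-f(\x_t,\y_{t+1})\le\frac{\|\y-\y_t\|^2-\|\y-\y_{t+1}\|^2}{2\beta_t}.
\]
This is Eq.~\eqref{dual} with $\mu=0$, $B_t(\y)=\|\y-\y_t\|^2$ and $d_t=f(\x_t,\y_{t+1})-f_t$.

Let $\Delta_0=\Phi(\x_{t_0})-f_{t_0}$. Lipschitz continuity in $\x$ gives $d_t\le f_{t+1}-f_t+L^2\alpha_t$ and $f_{T+1}\le\Phi(\x_{t_0})+L^2\sum_{t\le T}\alpha_t$. Thus every partial sum of $d_t-2L^2\alpha_t$ is at most $\Delta_0$. As $\alpha_t$ is nonincreasing, summation by parts yields
\[
\textstyle\sum_{t\le T}\alpha_td_t\le\alpha_{t_0}\Delta_0+2L^2\sum_{t\le T}\alpha_t^2 .
\]
Finally, $\sum\alpha_t^2\le\ell^{-1}\sum\alpha_tr_t<\infty$. Lemmas~\ref{lem:descent} and~\ref{lem:last} complete the proof.\qed

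\medskip
The class $\RCal$ is closed under products and real powers. Both rotors also use the following facts.
\begin{lemma}\label{lem:S}
For a regular schedule, let $w\in\RCal$ tend to zero, and suppose that $S(t)=1+\int_{t_1}^t\alpha w\to\infty$, where $t_1$ is fixed. Then $S\in\RCal$, $t\alpha/S\to\infty$ and $\alpha=O(S^{-a/2})$.
\end{lemma}
\begin{proof}
The function $S'=\alpha w\in\RCal$ changes by a bounded factor on $[t/2,t]$. Hence $S'=O(S/t)$ and $S''=O(S'/t)=O(S/t^2)$. Next, $\alpha=t^{-a+o(1)}$, and l'H\^opital's rule gives $\int^t\alpha\sim t\alpha/(1-a)$. Since $w\to0$, we get $S=o(t\alpha)$. In particular $S=O(t)$, which gives the last claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:smooth-neg}.} Take $\mu=0$ and
\[
h(z,y)=\langle y,z^2\rangle,\qquad\text{so that}\qquad\nabla_yh=z^2,\quad\nabla_zh=2\bar zy .
\]
Let $S$ be as in Lemma~\ref{lem:S} with $w=\alpha/\beta$. It tends to infinity by hypothesis. Let $\theta$ be a primitive of $\nu=\alpha S^{-1/2}$, and set
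\[
\delta(t)^2=\frac{\tan(2\theta(t+1)-2\theta(t))}{\beta(t)},\qquad y_t=-ie^{2i\theta(t)},\qquad F=2i .
\]
Then
\[
y_t+\beta_tz(t)^2=y_t\big(1+i\tan(2\theta(t+1)-2\theta(t))\big),
\]
whose projection onto the unit disk is $y_{t+1}$. Also $\nabla_zh(z(t),y_t)=-2iz(t)$. This proves (R1) with $C_0=0$.

Lemma~\ref{lem:S} gives $\nu\in\RCal$ and $t\nu\to\infty$. The function $\int_t^{t+1}\nu$ is in $\RCal$ and tends to zero, so $\delta\in\RCal$. This proves (R2). Moreover, $\delta^2\sim2\nu/\beta=2(\alpha/\beta)S^{-1/2}$. Hence $\delta^2\nu\sim2S'/S$ and $A\sim2\log S$. Each of $\delta$, $\alpha$ and $\nu/\alpha$ is bounded by a multiple of a negative power of $S$, which proves (R3).

Lemma~\ref{lem:track} now gives a Lipschitz function $f$ that is affine in $y$, with $\Phi=\phi+\chi|z|^2$, together with the required trajectory. Since $F_\infty$ and $C_0$ do not depend on the schedule, $f$ is $\ell_0$-smooth for an absolute constant $\ell_0$. To obtain a prescribed $\ell$, apply the construction to the schedule $(\ell/\ell_0)(\alpha_t,\beta_t)$ and multiply the resulting function by $\ell/\ell_0$.\qed

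\section{Nonsmooth and Nonconvex-Strongly-Concave Setting}
\begin{lemma}\label{lem:ghost}
Under Assumption~\ref{as:nonsmooth}, let $f$ be $\mu$-strongly concave in $\y$, where $\mu\ge0$. Then Eq.~\eqref{dual} holds with $\EE d_t\le\beta_t(L^2+\sigma^2+\mu^2D^2)$.
\end{lemma}
\begin{proof}
We use an auxiliary sequence in the manner of~\citep{NJLS}. Let $\xi_t=\EE_t\g_\y^t-\g_\y^t$ and
\[
k_t(\y)=\langle\xi_t,\y-\y_t\rangle-\tfrac\mu4\|\y-\y_t\|^2 .
\]
Set $\tilde\y_{t_0}=\y_{t_0}$ and $\tilde\y_{t+1}=\proj_\YCal(\tilde\y_t+\beta_t\nabla k_t(\tilde\y_t))$. Put $B_t(\y)=\|\y-\y_t\|^2+\|\y-\tilde\y_t\|^2$. Strong concavity, followed by the exact expansion of $k_t$ at $\tilde\y_t$, gives
\[
f(\x_t,\y)-f_t\le\langle\g_\y^t,\y-\y_t\rangle+\langle\nabla k_t(\tilde\y_t),\y-\tilde\y_t\rangle+k_t(\tilde\y_t)-\tfrac\mu4B_t(\y).
\]
Bounding both inner products by nonexpansiveness of the projection yields Eq.~\eqref{dual} with
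\[
d_t=k_t(\tilde\y_t)+\tfrac{\beta_t}2\big(\|\g_\y^t\|^2+\|\nabla k_t(\tilde\y_t)\|^2\big).
\]
The claim follows from $\EE_tk_t(\tilde\y_t)\le0$, $\EE_t\|\g_\y^t\|^2\le L^2+\sigma^2$ and $\EE_t\|\nabla k_t(\tilde\y_t)\|^2\le\sigma^2+\mu^2D^2/4$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:nonsmooth-pos}, part 1.} After discarding finitely many steps, we have $\rho\alpha_t\le\frac14$ and $\rho r_t\le\frac\mu4$. Also $\sum\alpha_t^2=\sum\alpha_t\beta_tr_t<\infty$. Apply Lemmas~\ref{lem:ghost}, \ref{lem:descent} and~\ref{lem:last}.\qed

\medskip
The second rotor is built from a convex function on which gradient descent with unit stepsize runs around a triangle. Let $\omega=e^{2\pi i/3}$.
\begin{lemma}\label{lem:Psi}
There is a convex Lipschitz function $\Psi:\bc\to\br$ with Lipschitz gradient such that:
\begin{enumerate}
\item $\Psi(\omega\zeta)=\Psi(\zeta)$ for all $\zeta$;
\item $\Psi(\zeta)=\frac12|\zeta-\omega|^2-\frac32$ near $\zeta=1$;
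\item $\Psi(\zeta)=4|\zeta|-5$ for large $|\zeta|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U(\zeta)$ equal $|\zeta|^2/2$ for $|\zeta|\le\frac12$ and $|\zeta|/2-\frac18$ otherwise. Define
\[
a_0(\zeta)=\langle1-\omega,\zeta-1\rangle+U(\zeta-1),\quad a_1(\zeta)=a_0(\omega\zeta),\quad a_2(\zeta)=a_0(\omega^2\zeta),\quad a_3=8U-4 .
\]
These functions are convex and Lipschitz, with Lipschitz gradients. Let $\Psi(\zeta)=\EE\max_k(a_k(\zeta)+\xi_k)$, where the $\xi_k$ are independent with a common smooth even density supported in $[-\frac18,\frac18]$.

The smoothed maximum is symmetric, convex and nondecreasing in $(a_0,\dots,a_3)$, and it has bounded first and second derivatives. This gives the regularity of $\Psi$ and the first property. Moreover, $\Psi=a_k$ wherever $a_k$ exceeds the other three functions by $\frac14$. At $\zeta=1$ we have $a_0=0$, $a_3=-1$ and $a_1,a_2\le-\frac32+\frac{\sqrt3}2<-\frac12$, which gives the second property. The functions $a_0,a_1,a_2$ have Lipschitz constant $\sqrt3+\frac12<4$, which gives the third.
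\end{proof}

\paragraph{Proof of Theorem~\ref{thm:nonsmooth-neg}.} Take $\mu=1$ and
\[
h(z,y)=-|z|^2\Psi(y/z^2)\quad(z\ne0),\qquad h(0,y)=-4|y| .
\]
Then $h(z,y)=-4|y|+O(|z|^2)$ uniformly, and $h$ is concave in $y$. For $z\ne0$ and $\zeta=y/z^2$,
\[
\nabla_yh=-\frac{z^2}{|z|^2}\nabla\Psi(\zeta),\qquad\nabla_zh=-K(\zeta)z,\qquad\text{where }K(\zeta)=2\big(\Psi(\zeta)-\bar\zeta\,\nabla\Psi(\zeta)\big).
\]
The function $K$ satisfies $K(\omega\zeta)=K(\zeta)$. It is constant for large $|\zeta|$, and hence Lipschitz. The derivative of $z\mapsto K(y/z^2)z$ has norm at most $|K(\zeta)|+2|\zeta|\,\|DK(\zeta)\|$ almost everywhere, which is bounded. Thus $\nabla_zh(\cdot,y)$ is Lipschitz uniformly in $y$. Since $\nabla_yh$ is bounded, $h$ meets the requirements of Definition~\ref{def:rotor}.

Let $S$ be as in Lemma~\ref{lem:S} with $w=\beta$. Let $\theta$ be a primitive of $\nu=\alpha/S$, and set
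\[
\delta^2=\frac\beta{1-\beta},\qquad y_t=\beta_{t-1}e^{2i\theta(t-1)}\omega^t,\qquad F=K(1-\beta).
\]
Since $1/t=o(\nu)$, the ratio $\zeta_t=y_t/z(t)^2$ satisfies $|\omega^{-t}\zeta_t-(1-\beta_t)|\le3\nu(t)$ for large $t$. So $\zeta_t$ is close to $\omega^t$, and Lemma~\ref{lem:Psi} gives $\zeta_t-\nabla\Psi(\zeta_t)=\omega^{t+1}$. Therefore
\[
y_t+\beta_t(\nabla_yh-y_t)=(1-\beta_t)z(t)^2\big(\zeta_t-\nabla\Psi(\zeta_t)\big)=\beta_te^{2i\theta(t)}\omega^{t+1}=y_{t+1}\in\YCal .
\]
Also $|K(\zeta_t)-F(t)|\le3\operatorname{Lip}(K)\,\nu(t)$. This proves (R1).

The function $K$ is smooth near $1$, so $F'=O(1/t)$. Its limit is $F_\infty=K(1)=2(\omega-1)$, with imaginary part $\sqrt3$. Together with Lemma~\ref{lem:S}, this proves (R2). Finally, $\delta^2\nu\sim S'/S$, so $A\sim\log S$. Since $b>0$ and $S=O(t)$, each of $\delta$, $\alpha$ and $\nu/\alpha$ is bounded by a multiple of a negative power of $S$. This proves (R3).

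Lemma~\ref{lem:track} gives the trajectory. The function in Eq.~\eqref{instance} is $1$-strongly concave in $y$. For $y$ in a bounded set it is Lipschitz, and its gradient in $\x$ is Lipschitz in $\x$ uniformly in $y$. It therefore satisfies Assumption~\ref{as:nonsmooth}. Since $\Phi-\phi$ is bounded, $\Phi$ is coercive.\qed

\section{Nonsmooth and Nonconvex-Concave Setting}
\paragraph{Proof of Theorem~\ref{thm:nonsmooth-pos}, part 2.} Discard finitely many steps so that $\rho\alpha_t\le\frac14$, and apply Lemma~\ref{lem:ghost} with $\mu=0$. The sums $\sum\alpha_t\beta_t$, $\sum\alpha_tr_t$ and $\sum\alpha_t^2$ are finite. Hence the bound in Lemma~\ref{lem:descent} is uniform in $T$, and Lemma~\ref{lem:last} applies.\qed

\paragraph{Proof of Corollary~\ref{cor}.} Sufficiency follows from Theorems~\ref{thm:smooth-pos} and~\ref{thm:nonsmooth-pos}. Necessity in the second and third rows follows from Theorems~\ref{thm:smooth-neg} and~\ref{thm:nonsmooth-neg}. Both counterexamples satisfy Assumption~\ref{as:nonsmooth}, so both conditions are necessary in the fourth row.

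For power schedules with $a<1$, the last column of Table~\ref{tab} restates these conditions. For $a=1$ the conditions hold automatically, and the sufficiency theorems apply because they do not require regularity.\qed

\end{document}
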